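# Limits on the Reproducibility of Latent Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distances in a learned latent space change when the model is retrained. One remedy is to measure them with a metric pulled back through the decoder. A more common hope is that some architecture, regularizer or initialization will make Euclidean distances reliable. We prove that no method can guarantee this. For every learning algorithm and every sample size, there is a mixture of $K=2^k$ well-separated Gaussians on which two runs with $n$ latent dimensions arrange the clusters with expected centered kernel alignment at most $n/k$. The dimension of the data depends only on $K$, and the bound is optimal up to a factor of 30 whenever $n\le k$. More generally, any fixed distance on a compact latent space loses all covariance between runs as $K$ grows, while pullback distances on a two-dimensional disc stay reproducible on the same data. The proofs rest on a Borsuk–Ulam theorem for top eigenvalues, which we derive from the generalized Sullivan conjecture and the topology of the Tits building.

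## 1. Introduction

A scientist who embeds single-cell data usually wants to know how the cell types relate to one another. Syrota et al. (2025) show why such readings are risky. Two models trained on the same transcriptomic data find similar clusters, but put them at very different Euclidean distances. The same concern drives the debate over low-dimensional embeddings in genomics (Chari & Pachter, 2023; Lause et al., 2024).

There are two responses. One keeps the Euclidean distance and improves the training, for instance through an informative initialization (Kobak & Berens, 2019). The other changes the distance: Syrota et al. prove that geodesic distances under the pullback metric are identifiable. These are expensive to compute, so it matters whether the first response could ever succeed.

Existing negative results do not settle this. They show that many parametrizations fit the same data (Hyvärinen & Pajunen, 1999; Locatello et al., 2019), or that the pullback metric is Euclidean only for flat decoders (Syrota et al., 2025, Proposition 4.8). An algorithm with a suitable inductive bias might still select the same parametrization every time.

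**In this paper**, we determine how much reproducibility an inductive bias can buy. We allow every algorithm, with unlimited computation and any finite amount of data, and we do not require it to preserve any distances. For $K=2^k$ clusters in high dimension, the best worst-case agreement between two runs has order $\min\{1,n/\log K\}$. No other fixed geometry on a compact latent space avoids the decay. A metric that is learned along with the representation does avoid it.

## 2. Background and notation

**Pullback distances.** Let the decoder $f:\mathcal Z\to\mathbb R^D$ be a smooth embedding of a compact latent space. The distance $d_f(z,z')$ is the infimum of the lengths of $f\circ\gamma$ over latent curves $\gamma$ from $z$ to $z'$. By contrast, we call a distance on $\mathcal Z$ *fixed* if it is chosen before training.

**Layouts.** Suppose the data $X$ come from $K$ equally likely clusters with hidden label $I$. For an encoder $e:\mathbb R^D\to\mathcal Z$, let $Q_i$ be the law of $e(X)$ given $I=i$. Given a measurable positive semidefinite kernel $\kappa$ on $\mathcal Z$, the *layout matrix* is

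$$M=\frac1K\,C\Big(\iint\kappa\,dQ_i\,dQ_j\Big)_{i,j}C,$$

where $C$ is the orthogonal projection onto $W=\{w\in\mathbb R^K:\sum_iw_i=0\}$. We regard $M$ as an element of $\mathrm{Sym}(W)$, the symmetric operators on $W$ with the Frobenius inner product and norm. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$.

**Agreement between runs.** Let two encoders have layout matrices $M$ and $M'$. Then

$$\mathrm{HSIC}=\langle M,M'\rangle$$

is the Hilbert–Schmidt independence criterion (Gretton et al., 2005) of the joint law $Q=\frac1K\sum_iQ_i\otimes Q_i'$. This law describes where the two encoders put two independent points from the same random cluster.

For $\mathcal Z=\mathbb R^n$ we use the linear kernel. Then $M$ is proportional to the doubly centered matrix of squared distances between the cluster means $y_i=\mathbb E[e(X)\mid I=i]$. The centered kernel alignment (Kornblith et al., 2019) is

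$$\mathrm{CKA}=\frac{\langle M,M'\rangle}{\|M\|\,\|M'\|}\in[0,1].$$

It equals one exactly when the two sets of distances agree up to scale. We set it to zero if either encoder gives all clusters the same mean.

**Frames.** Let $\mathcal U_D$ be the manifold of $D\times K$ matrices $U=(u_1,\dots,u_K)$ with orthonormal columns. It is compact and $(D-K-1)$-connected. The group $\Sigma_K$ of permutation matrices acts on it freely by $U\mapsto Ug^\top$. A map $A:\mathcal U_D\to\mathrm{Sym}(W)$ is *equivariant* if $A(Ug^\top)=gA(U)g^\top$.

## 3. Problem statement

### 3.1 Assumptions on data and learners

Throughout, $K=2^k$ with $k\ge2$.

- **A1.** The data are $X=\tau u_I+\epsilon$ for an unknown $U\in\mathcal U_D$. Here $I$ is uniform, $\epsilon$ is standard Gaussian, and $\tau\in[0,R]$ has a known law with $\mathbb E\tau>0$. The three are independent.
- **A2.** A *learner* takes $N$ unlabeled samples and a random seed and returns an encoder $e$. The value $e(x)$ is jointly measurable in the samples, the seed and $x$. When the linear kernel is used, each encoder has at most polynomial growth.

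We write $P_U$ for the law of $X$. Taking $\tau\equiv R$ gives a Gaussian mixture whose components are as well separated as we like. Taking $\tau$ uniform gives a connected star with $K$ branches, a simple model of cell differentiation.

Assumption A2 places no restriction on the architecture, prior, loss or optimizer. It includes learners that always use the same seed. *Two runs* use independent samples and independent seeds.

### 3.2 Reproducibility of distances

**Problem 1.** Determine

$$\rho(n,K,D)=\sup_{N}\ \sup_{\text{learners}}\ \inf_{U\in\mathcal U_D}\ \mathbb E_U\,\mathrm{CKA}$$

for the latent space $\mathbb R^n$, and decide whether some other fixed latent distance can be made reproducible.

A symmetry argument suggests the answer $n/(K-1)$. If a learner commutes with rotations of the data, it must arrange the clusters in a uniformly random order, and that bound follows. But a learner may use the coordinates of $\mathbb R^D$ to break the symmetry. We will see that this improves the dependence on $K$ exponentially.

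## 4. Main results

**Overview.** Every learner defines a continuous equivariant field of matrices over $\mathcal U_D$. Reproducibility means that this field is close to low rank everywhere. We show that the smallest rank such a field can maintain has order $\log K$. The main text gives sketches. Appendix A states the published results that we use, and Appendix B contains the full proofs.

### 4.1 Reproducibility via topology

**Lemma 4.1.** *Let $\kappa$ be bounded or linear. Let $\Phi:\mathrm{Sym}(W)\to\mathrm{Sym}(W)$ be bounded, measurable and commute with permutations. Suppose that, for every $U$, it is almost surely continuous at the learner's layout matrix $M$. Then $A(U)=\mathbb E_U\Phi(M)$ is continuous and equivariant, and two runs satisfy*

$$\mathbb E_U\langle\Phi(M),\Phi(M')\rangle=\|A(U)\|^2 .$$

**Proof sketch.** A finite sample cannot distinguish nearby frames, and it does not reveal the order of the columns.

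The next theorem is the core of the paper.

**Theorem 4.2.**

*(a) There is $D_0=D_0(K)$ such that, for $D\ge D_0$, every continuous equivariant $A:\mathcal U_D\to\mathrm{Sym}(W)$ has a frame $U$ with $\lambda_1(A(U))=\dots=\lambda_k(A(U))$.*

*(b) For every $D\ge K$ there is a continuous equivariant $B:\mathcal U_D\to\mathrm{Sym}(W)$ whose values are positive semidefinite, have trace one and have rank at most $8k$.*

**Proof sketch.** For (a), label the clusters by $\mathbb F_2^k$. A translation-invariant matrix of rank below $k$ involves fewer than $k$ Fourier characters, and these span a proper subspace of the dual of $\mathbb F_2^k$. The Sullivan conjecture turns a counterexample into a coherent choice of such subspaces. The topology of the Tits building forbids that choice. For (b), the obstructions to building $B$ are controlled by chains of radical subgroups of $\Sigma_K$, and we show that these chains are short.

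### 4.2 No fixed distance is reproducible

**Theorem 4.3.** *Let $D\ge D_0(K)$. Let $\mathcal Z$ be any latent space and $\kappa$ any kernel with $\kappa(z,z)\le1$. For every learner and every sample size there is a frame $U$ with*

$$\mathbb E_U\,\mathrm{HSIC}\le\frac1{\log_2K}.$$

**Proof sketch.** The matrix $\mathbb E_UM$ has trace at most one, and somewhere its top eigenvalue is repeated $k$ times.

**Corollary 4.4.** *Let $D\ge D_0(K)$. Let $(\mathcal Z,d)$ be a compact metric space of diameter at most one, partitioned into $m$ Borel sets of diameter at most $\delta$. Given two runs, draw $(Z_1,Z_1')$ and $(Z_2,Z_2')$ independently from $Q$. For every learner there is a frame $U$ with*

$$\mathbb E_U\big|\mathrm{Cov}\big(d(Z_1,Z_2),\,d(Z_1',Z_2')\big)\big|\le2\delta+\frac{m}{\sqrt{\log_2K}} .$$

The right side can be made arbitrarily small by choosing $\delta$ and then $K$. The corollary covers Euclidean and hyperbolic balls, spheres, tori and finite codebooks.

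### 4.3 The optimal rate for Euclidean distances

**Theorem 4.5.** *For all $n\ge1$ and $D\ge D_0(K)$,*

$$\frac1{30}\min\Big\{1,\frac n{\log_2K}\Big\}\ \le\ \rho(n,K,D)\ \le\ \min\Big\{1,\frac n{\log_2K}\Big\}.$$

*Every learner has a frame at which the upper bound holds. The lower bound needs only linear encoders.*

**Proof sketch.** For the upper bound, $M/\|M\|$ has trace at most $\sqrt n$. For the lower bound, estimate the frame and draw each latent coordinate from a Gaussian with covariance $B$.

Constant agreement thus becomes possible once $n$ has order $\log K$. This option is lost if the representation must match a Gaussian prior. Call a layout *$\beta$-spread* if its cluster means, with average $\bar y$, satisfy

$$\frac1K\sum_ie^{\langle t,y_i-\bar y\rangle}\le e^{|t|^2/2}\ \text{ for all }t\in\mathbb R^n,\qquad\frac1K\sum_i|y_i-\bar y|^2\ge\beta n .$$

By Jensen's inequality, this holds if $e(X)$ is standard Gaussian and cluster membership explains a fraction $\beta$ of its variance.

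**Theorem 4.6.** *There is $D_1(K)$ such that the following holds for $D\ge D_1(K)$. If a learner returns a $\beta$-spread layout with probability at least $1-\delta$ for every frame, then for some frame*

$$\mathbb E_U\,\mathrm{CKA}\le\frac8{\beta^2n}+\delta .$$

**Proof sketch.** At some frame the expected normalized layout has all the symmetries of a binary tree. A spread layout has little variance on the coarse levels of the tree, and the fine levels have high multiplicity.

For $\delta=0$, Theorems 4.5 and 4.6 together bound the worst-case CKA by $3/(\beta\sqrt{\log_2K})$ in *every* latent dimension.

### 4.4 Main takeaways

- No training method guarantees reproducible Euclidean distances. With 128 clusters and a planar latent space, the worst-case CKA is at most $2/7$.
- The optimal dependence on the number of clusters is logarithmic. Together with the next point, this answers Problem 1 up to a constant factor.
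- Changing the fixed geometry does not help. Under a Gaussian prior, neither does adding dimensions.

## 5. Examples

**A small instance.** Our proofs give no value for $D_0$. A weaker obstruction already appears in dimension $2K$, even if layouts are compared up to invertible affine maps. If $M$ has rank $n$, let $\Pi$ be the projection onto its range. Then $\langle\Pi,\Pi'\rangle/n$ is the mean squared canonical correlation between two layouts.

**Proposition 5.1.** *Let $D\ge2K$ and $1\le n\le K-2$. If a learner with latent space $\mathbb R^n$ has $\operatorname{rank}M=n$ almost surely for every frame, then $\mathbb E_U\langle\Pi,\Pi'\rangle/n\le1-\frac1{2n}$ for some frame.*

For four clusters in $\mathbb R^8$ drawn in the plane, the bound is $3/4$.

**Pullback distances on the same data.** Let $\pi_U$ be the nearest-point projection onto the star $\bigcup_i[0,R]u_i$, and let $d_U$ be the path distance along the star.

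**Proposition 5.2.** *Let $D\ge K+2$ and $\delta>0$. There is a learner that returns an encoder $e$ into the closed unit disc and a smooth embedding $f$ of that disc, with the following property. For every frame, with probability at least $1-\delta$ over the training and two fresh points $X,X'$,*

$$\big|d_f(e(X),e(X'))-d_U(\pi_UX,\pi_UX')\big|\le\delta .$$

So a two-dimensional latent space supports reproducible pullback distances for every $K$, although by Corollary 4.4 no fixed distance on it does. Appendix B.8 also shows that Theorem 4.3 holds, up to an arbitrarily small error, for data generated by a smooth embedded decoder of the kind assumed by Syrota et al. (2025).

## 6. Relations to existing work

**Identifiability** results compare models with equal or nearly equal distributions (Hyvärinen & Pajunen, 1999; Locatello et al., 2019; Nielsen et al., 2025). They exhibit dissimilar models that an algorithm *could* return. We show that every algorithm *does* return them on some input.

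**Latent space geometry.** Syrota et al. (2025) trace the failure of Euclidean distances to curvature. Our data are built from points or straight segments, so the obstruction here is a different one. Syrota et al. (2026) show that symmetries of the data obstruct the alignment of unpaired representations. Our bounds apply even though the correspondence between the two runs is known.

**Stability and replicability.** Ben-David et al. (2006) observed that symmetric data destabilize clustering by objective minimization. The idea of treating a learner's output law as a continuous map and applying topology to it comes from the replicability literature (Chase et al., 2023; see also Blondal et al., 2026). Those results bound the number of distinct outputs of an accurate learner. Ours need no accuracy assumption and make the outputs nearly uncorrelated. Dym et al. (2024) prove related obstructions to continuous canonicalization.

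**Equivariant topology.** The closest mathematical result is due to Dol'nikov & Karasev (2011). They force fields of quadratic forms to be invariant under a $p$-toral group, and Theorem 4.6 borrows their use of the binary tree group. Invariance alone cannot give Theorem 4.2(a), because every $p$-subgroup of $\Sigma_K$ fixes a rank-one operator on $W$. Friedland & Loewy (1976) find repeated top eigenvalues in linear families. Avvakumov et al. (2023), extending work of Özaydin, construct equivariant maps when $K$ is not a prime power. Our construction uses the higher-limit method of Jackowski et al. (1992). Lemma B.1 may be familiar to homotopy theorists, but we know of no earlier form of Theorem 4.2.

## 7. Weaknesses and open questions

**The bounds are worst case.** The bad frame depends on the learner and its sample size, and the set of bad frames may be small. The theorems rule out guarantees. They do not predict the behavior on a typical data set. They also do not cover two runs that share a random seed drawn after the distribution is fixed (Impagliazzo et al., 2022).

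**The dimension is not explicit.** We do not know whether $D_0$ and $D_1$ can be taken polynomial in $K$.

**Arithmetic matters.** Suppose that the number of clusters is not a prime power. Theorem 6 of Avvakumov et al. (2023) gives an equivariant map from frames to nonconstant planar layouts. Using it in the learner of Appendix B.5 gives $\rho=1$ for $n\ge2$. Even then, our upper bounds apply to the layout of $2^k$ of the clusters, which can be more than half of them. To see this, hold the other centers fixed and vary the frame in their orthogonal complement.

**Sharpness is proved only for CKA.** The rate in Theorem 4.3 may be improvable for particular kernels.

## 8. Conclusion

The variation of latent distances under retraining cannot be removed by better training. For clustered data, the best agreement that any method can guarantee has order $n/\log K$ until it saturates, and every fixed compact geometry suffers a similar decay. This complements the identifiability of pullback distances: on a compact latent space, a guarantee for arbitrarily many clusters requires a metric that depends on the fitted model.

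## References

- Alperin, J. L. and Fong, P. Weights for symmetric and general linear groups. *J. Algebra* 131, 1990.
- Avvakumov, S., Karasev, R. and Skopenkov, A. Stronger counterexamples to the topological Tverberg conjecture. *Combinatorica* 43, 2023. Numbering as in arXiv:1908.08731.
- Ben-David, S., von Luxburg, U. and Pál, D. A sober look at clustering stability. *COLT*, 2006.
- Blondal, A., Hatami, H., Hatami, P., Lalov, C. and Tretiak, S. Tight list replicability bounds via a novel sphere covering theorem. arXiv:2606.06148, 2026.
- Bousfield, A. K. Homotopy spectral sequences and obstructions. *Israel J. Math.* 66, 1989.
- Bousfield, A. K. and Kan, D. M. *Homotopy Limits, Completions and Localizations.* Springer, 1972.
- Carlsson, G. Equivariant stable homotopy and Sullivan's conjecture. *Invent. Math.* 103, 1991.
- Chari, T. and Pachter, L. The specious art of single-cell genomics. *PLoS Comput. Biol.*, 2023.
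- Chase, Z., Moran, S. and Yehudayoff, A. Stability and replicability in learning. *FOCS*, 2023.
- Dol'nikov, V. L. and Karasev, R. N. Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. *Geom. Funct. Anal.* 21, 2011.
- Dym, N., Lawrence, H. and Siegel, J. W. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- Friedland, S. and Loewy, R. Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue. *Pacific J. Math.* 62, 1976.
- Gretton, A., Bousquet, O., Smola, A. and Schölkopf, B. Measuring statistical dependence with Hilbert–Schmidt norms. *ALT*, 2005.
- Grodal, J. Higher limits via subgroup complexes. *Ann. of Math.* 155, 2002.
- Hyvärinen, A. and Pajunen, P. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.
- Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. Reproducibility in learning. *STOC*, 2022.
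- Jackowski, S., McClure, J. and Oliver, B. Homotopy classification of self-maps of $BG$ via $G$-actions, I and II. *Ann. of Math.* 135, 1992.
- Kobak, D. and Berens, P. The art of using t-SNE for single-cell transcriptomics. *Nat. Commun.*, 2019.
- Kornblith, S., Norouzi, M., Lee, H. and Hinton, G. Similarity of neural network representations revisited. *ICML*, 2019.
- Lannes, J. Sur les espaces fonctionnels dont la source est le classifiant d'un $p$-groupe abélien élémentaire. *Publ. Math. IHÉS* 75, 1992.
- Lause, J., Berens, P. and Kobak, D. The art of seeing the elephant in the room. *PLoS Comput. Biol.*, 2024.
- Locatello, F. et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.
- Nielsen, B. M. G., Marconato, E., Dittadi, A. and Gresele, L. When does closeness in distribution imply representational similarity? arXiv:2506.03784, 2025.
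- Solomon, L. The Steinberg character of a finite group with BN-pair. In *Theory of Finite Groups*, Benjamin, 1969.
- Syrota, S., Zainchkovskyy, Y., Xi, J., Bloem-Reddy, B. and Hauberg, S. Identifying metric structures of deep latent variable models. *ICML*, 2025.
- Syrota, S., Lopez I Serrano, A., Franck, J. and Hauberg, S. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.
- Thévenaz, J. and Webb, P. Homotopy equivalence of posets with a group action. *J. Combin. Theory A* 56, 1991.

## Appendix A. Equivariant homotopy theory

Let $G$ be a finite group. A *finite $G$-complex* is the order complex of a finite poset with a $G$-action. Let $EG$ be the free contractible simplicial $G$-set whose $m$-simplices are $G^{m+1}$. For a Kan complex $\mathcal X$ with a $G$-action, the *homotopy fixed points* are $\mathcal X^{hG}=\mathrm{Map}_G(EG,\mathcal X)$. Topological spaces are replaced by their singular complexes where needed.

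**F1. Homotopy fixed points** (standard; see Bousfield & Kan, 1972, Ch. XI). Let $E$ be a free simplicial $G$-set. An equivariant map of Kan complexes that is a weak equivalence induces a weak equivalence on $\mathrm{Map}_G(E,-)$. Any free contractible $E$ computes $\mathcal X^{hG}$. Homotopy fixed points preserve products and homotopy pullbacks, and $\mathcal X^{hG}\simeq(\mathcal X^{hP})^{h(G/P)}$ for $P$ normal in $G$.

**F2. Completion** (Bousfield & Kan, 1972, Chs. I and VI). For each prime $p$ there is a functorial tower of Kan complexes $R_s\mathcal X$, with compatible natural maps $\mathcal X\to R_s\mathcal X$. Its limit $\mathcal X^\wedge_p$ is a Kan complex.

- Completion preserves weak equivalences and contractibility.
- The map $\mathcal X\to\mathcal X_p^\wedge$ is injective on $\mathbb F_p$-homology.
- If $\mathcal X$ is a simply connected finite complex, then $\mathcal X_p^\wedge$ is simply connected and $\pi_i\mathcal X_p^\wedge=\pi_i\mathcal X\otimes\mathbb Z_p$. Moreover, $\mathcal X$ is naturally the homotopy pullback of $\mathcal X_{\mathbb Q}\to(\prod_p\mathcal X^\wedge_p)_{\mathbb Q}\leftarrow\prod_p\mathcal X^\wedge_p$.

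If $\mathcal X$ has finitely many simplices in each degree, then so does $R_s\mathcal X$. Indeed, an $m$-simplex of $R_s\mathcal X$ is determined by maps from $\Delta^m\times\Delta^j$, for $j\le s$, into iterated $\mathbb F_p$-affine spans of $\mathcal X$, and these spans are finite in each degree.

**F3. The generalized Sullivan conjecture** (proved by Carlsson, 1991; Lannes, 1992; and Dwyer, Miller and Neisendorfer). If $P$ is a $p$-group and $\mathcal X$ is a finite $P$-complex, the natural map $(\mathcal X^P)^\wedge_p\to(\mathcal X^\wedge_p)^{hP}$ is a weak equivalence.

**F4. The Solomon–Tits theorem** (Solomon, 1969). The *Tits building* of $\mathbb F_2^k$ is the order complex of its proper nonzero subspaces. It is homotopy equivalent to a wedge of $2^{k(k-1)/2}$ spheres of dimension $k-2$.

**F5. Obstruction theory** (Bousfield, 1989). The homotopy limit of a diagram of simply connected Kan complexes is nonempty if $\lim^{i+1}\pi_i=0$ for all $i\ge2$. It is also connected if, in addition, $\lim^i\pi_i=0$ for all $i\ge2$. For homotopy fixed points these groups are $H^*(G;\pi_i)$.

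**F6. Higher limits** (Jackowski et al., 1992; Grodal, 2002). Let $\mathcal O_p$ be the category of $G$-sets $G/P$, where $P$ is a possibly trivial $p$-subgroup. Call $P$ *radical* if $N_G(P)/P$ has no nontrivial normal $p$-subgroup. Let $h(P)$ be the largest $h$ for which there is a chain $P<P_1<\dots<P_h$ with all $P_j$ radical. Let $F$ be a contravariant functor from $\mathcal O_p$ to $\mathbb Z_{(p)}$-modules that vanishes off the conjugacy class of $P$. Then $\lim^jF=0$ unless $P$ is radical and $j\le h(P)$.

This form follows from Grodal's formula

$$\lim{}^jF=H^{j-1}\,\mathrm{Hom}_{N_G(P)/P}\big(\tilde C_*,F(G/P)\big),$$

where $\tilde C_*$ is the reduced chain complex of the poset of $p$-subgroups strictly containing $P$. That poset is equivariantly contractible if $P$ is not radical. It is always equivariantly equivalent to its subposet of radical subgroups (Thévenaz & Webb, 1991), which has dimension $h(P)-1$.

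**F7. Radical subgroups of symmetric groups** (Alperin & Fong, 1990, §2). A radical $p$-subgroup of $\Sigma_K$ is the direct product of its restrictions to its orbits. Each nontrivial restriction is an iterated wreath product $\mathbb F_p^{c_1}\wr\dots\wr\mathbb F_p^{c_t}$ of elementary abelian groups in their regular actions.

**F8. Borsuk–Ulam for $p$-groups** (due to Bartsch, Clapp and Puppe; see Dol'nikov & Karasev, 2011, Lemma 1). Let $P$ be a $p$-group with a finite-dimensional real representation $L$. There is $s$ such that the image of every continuous equivariant map from an $s$-connected free $P$-space to $L$ meets $L^P$.

## Appendix B. Proofs

Write $\mathcal B_r$ for the set of positive semidefinite operators on $W$ with trace one and rank at most $r$.

### B.1 Proof of Lemma 4.1

Write $M=M(e,U)$. The laws of cluster $i$ under $U$ and $U'$ are within $R|u_i-u_i'|$ in total variation. Hence the law of the training sample is continuous in $U$ in total variation.

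For a fixed encoder, $M(e,U)$ is continuous in $U$. For bounded kernels this follows from the same estimate. For the linear kernel it follows from polynomial growth and dominated convergence. Now

$$\|A(U')-A(U)\|\le2\sup\|\Phi\|\;\mathrm{TV}(P_{U'}^N,P_U^N)+\mathbb E_U\big\|\Phi(M(e,U'))-\Phi(M(e,U))\big\| ,$$

and both terms tend to zero as $U'\to U$.

Equivariance follows from $P_{Ug^\top}=P_U$ and $M(e,Ug^\top)=gM(e,U)g^\top$. The last claim holds because the two runs are independent and identically distributed. ∎

### B.2 Proof of Theorem 4.2(a)

Identify the $K$ labels with $V=\mathbb F_2^k$. Let $\Gamma=GL(V)$, and let $G=V\rtimes\Gamma\le\Sigma_K$ be the affine group. Let $\mathcal T$ be the Tits building of the dual space $V^*$, on which $\Gamma$ acts as the full linear group. All completions in this subsection are at $p=2$.

**Lemma B.1.** *The space $(\mathcal T^\wedge)^{h\Gamma}$ is empty.*

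*Proof.* We first show that $(\mathcal T^\wedge)^{hH}$ is contractible whenever $H$ is the stabilizer of a simplex of $\mathcal T$, that is, of a flag.

Pick a subspace $S$ in the flag. Let $P$ be the group of elements that act trivially on both $S$ and $V^*/S$. It is a 2-group. It preserves every subspace comparable with $S$, so it lies in $H$. It is normal in $H$ because $H$ preserves $S$. Its fixed vectors are exactly $S$.

Every nonzero $P$-invariant subspace $L$ contains a nonzero fixed vector, so $L\cap S\ne0$. The inclusions $L\supseteq L\cap S\subseteq S$ therefore contract $\mathcal T^P$. By F3, $(\mathcal T^\wedge)^{hP}$ is contractible. By F1, so is $(\mathcal T^\wedge)^{hH}$.

Now let $\Gamma$ act on $\mathcal M=\mathrm{Map}(E\Gamma,\mathcal T^\wedge)$ by conjugation. For each flag stabilizer $H$, the fixed set $\mathcal M^H=\mathrm{Map}_H(E\Gamma,\mathcal T^\wedge)$ is a contractible Kan complex. It follows that any two $\Gamma$-maps $\mathcal T\to\mathcal M$ are homotopic. To see this, extend an equivariant homotopy over one orbit of simplices at a time, in order of dimension. Each extension takes place inside some $\mathcal M^H$.

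One such map is the natural map $\mathcal T\to\mathcal T^\wedge\to\mathcal M$. If $\mathcal M^\Gamma=(\mathcal T^\wedge)^{h\Gamma}$ were nonempty, a constant map would be another. Evaluating at a vertex of $E\Gamma$ would then show that $\mathcal T\to\mathcal T^\wedge$ is homotopic to a constant. This is impossible, because that map is injective on $\mathbb F_2$-homology (F2) and $\tilde H_{k-2}(\mathcal T;\mathbb F_2)\ne0$ (F4). ∎

Suppose now that Theorem 4.2(a) fails.

**Step 1: a finite target.** On the open set of operators with $\lambda_1>\lambda_k$, define

$$r(A)=\frac{(A-\lambda_k(A)\,\mathrm{Id})_+}{\operatorname{tr}\,(A-\lambda_k(A)\,\mathrm{Id})_+},$$

where the subscript denotes the positive part. This is a continuous equivariant map into $\mathcal B_{k-1}$. By assumption, we obtain $G$-maps $\mathcal U_D\to\mathcal B_{k-1}$ for arbitrarily large $D$.

Cover the space of symmetric $K\times K$ matrices by a fine cubical grid. The grid is $G$-invariant, since $G$ permutes matrix entries. Let $\mathcal Y$ be the union of the closed cubes that meet $\mathcal B_{k-1}$. After barycentric subdivision it is a finite $G$-complex.

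On $\mathcal B_{k-1}$ we have $\lambda_1-\lambda_k\ge1/(k-1)$. So for a fine enough grid, $A\mapsto r(CAC)$ is a $G$-map $\mathcal Y\to\mathcal B_{k-1}$.

**Step 2: a homotopy fixed point.** Let $E_s$ be the $s$-skeleton of $EG$. It is free and $\mathcal U_D$ is $(D-K-1)$-connected, so there is a $G$-map $|E_s|\to\mathcal U_D$ whenever $s\le D-K$. Hence, for every $s$, there is a continuous $G$-map $|E_s|\to\mathcal Y\to|R_s\mathcal Y|$, where $R_s$ is applied to the finite simplicial model of $\mathcal Y$. By F1 there is also a simplicial $G$-map $E_s\to R_s\mathcal Y$.

The set of such simplicial maps is finite, by F2. Restriction and projection make these nonempty finite sets an inverse system, so their limit is nonempty. An element of the limit is a $G$-map $EG\to\mathcal Y^\wedge$.

**Step 3: passing to translation-invariant matrices.** The group $\Gamma=G/V$ acts on $\mathrm{Map}_V(EG,\mathcal Y^\wedge)$, and Step 2 provides a fixed vertex. By F3, the $\Gamma$-map

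$$(\mathcal Y^V)^\wedge\longrightarrow\mathrm{Map}_V(EG,\mathcal Y^\wedge)$$

is a weak equivalence. By F1, $((\mathcal Y^V)^\wedge)^{h\Gamma}$ is nonempty.

**Step 4: mapping to the building.** An operator on $W$ commutes with $V$ exactly when it is diagonal in the basis of characters $v\mapsto(-1)^{\chi(v)}$, for $\chi\in V^*\setminus\{0\}$. Thus $\mathcal B_{k-1}^V$ is the simplicial complex whose faces are the sets of at most $k-1$ nonzero elements of $V^*$.

Sending a face to its linear span gives a proper nonzero subspace. This assignment preserves inclusions and commutes with $\Gamma$. It therefore defines a $\Gamma$-map from the barycentric subdivision of $\mathcal B^V_{k-1}$ to $\mathcal T$.

We now have a $\Gamma$-map $\mathcal Y^V\to\mathcal B_{k-1}^V\to\mathcal T$. Completing it and applying Step 3 gives a point of $(\mathcal T^\wedge)^{h\Gamma}$, contrary to Lemma B.1. ∎

### B.3 Proof of Theorem 4.2(b)

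In this subsection $G=\Sigma_K$.

**Lemma B.2.** *For any prime $p$, a radical $p$-subgroup $P$ with $m$ orbits has $h(P)\le(2k+1)m-(k+1)$.*

*Proof.* By F7, the group acts on each orbit as $\mathbb F_p^{c_1}\wr\dots\wr\mathbb F_p^{c_t}$, with $t=0$ for a fixed point. Call the block sizes $1,p^{c_1},p^{c_1+c_2},\dots,p^{c_1+\dots+c_t}$ its *levels*. There are between $1$ and $k+1$ levels, and they determine the order of the wreath product.

Let $s>1$ be a power of $p$ that is at most the orbit size. The stabilizer of a point $x$ has as orbits $\{x\}$ and the maximal blocks of the wreath structure that do not contain $x$. Hence the number of points in stabilizer orbits of size less than $s$ equals the smallest level that is at least $s$. This number cannot increase when the group grows.

It follows that if one such wreath product is contained in another on the same orbit, then every level of the first is a level of the second. If the levels agree, the groups have the same order and coincide.

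Give each orbit the weight $2k+2-(\text{number of levels})$, which lies between $k+1$ and $2k+1$. Let $P'<P''$ be radical. Each orbit of $P''$ is of one of two kinds.

- It is a union of at least two orbits of $P'$. Then it weighs strictly less than they do together.
- It is an orbit of $P'$. Then its weight has not increased, and it has decreased unless the two restrictions coincide.

Both groups are products of their restrictions, so the total weight drops strictly. It starts at no more than $(2k+1)m$ and never falls below $k+1$. ∎

**The target.** Let $S(W)$ be the unit sphere of $W$. Let $\Omega$ be the finite set of partitions of the labels into two equal halves. We represent each partition by a pair $\pm w$ of unit vectors in $W$ with entries $\pm K^{-1/2}$. Put $c=3k+2$ and form the join

$$\mathcal X=S(W)^{*c}*\Omega^{*c}.$$

This is a finite $G$-complex. Sending the point with join coordinates $(t_j,w_j)_{j\le2c}$ to $\sum_jt_jw_jw_j^\top$ defines a $G$-map $\mathcal X\to\mathcal B_{2c}\subseteq\mathcal B_{8k}$. The free $G$-manifold $\mathcal U_D$ maps equivariantly to $|EG|$. It is therefore enough to show that $\mathcal X^{hG}$ is nonempty.

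**Connectivity of the fixed sets.** Let $P$ be a $p$-subgroup with $m$ orbits, so that $\dim W^P=m-1$.

- If $m\ge2$, then $\mathcal X^P$ is the join of a sphere of dimension $c(m-1)-1$ with a possibly empty complex. It is $(c(m-1)-2)$-connected.
- If $m=1$, then $p=2$. A point stabilizer lies in a subgroup of index two, and the two orbits of that subgroup form a $P$-invariant partition. Thus $\Omega^P\neq\emptyset$, and $\mathcal X^P=(\Omega^P)^{*c}$ is $(c-2)$-connected.

In particular, every $\mathcal X^P$ is simply connected. If $P$ is radical, Lemma B.2 shows that $\mathcal X^P$ is $(h(P)-1)$-connected. For $m=1$ this holds because $h(P)\le k$. For $m\ge2$ it holds because

$$\big(c(m-1)-2\big)-\big((2k+1)m-k-2\big)=(k+1)(m-2)\ge0 .$$

**One prime at a time.** Consider the contravariant diagram $G/P\mapsto(\mathcal X^P)^\wedge_p$ on $\mathcal O_p$. For $i\ge2$, filter the functor $\pi_i$ by the order of $P$. The quotients are sums of functors that are each concentrated on one conjugacy class.

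By F6, the class of $P$ can contribute to $\lim^{i+1}$ only if $P$ is radical and $i\le h(P)-1$. In that case $\pi_i\mathcal X^P=0$. Hence $\lim^{i+1}\pi_i=0$ for all $i\ge2$, and the homotopy limit is nonempty by F5. Restricting to the object $G/1$ and its automorphisms gives a point of $(\mathcal X^\wedge_p)^{hG}$.

**Assembly.** Apply homotopy fixed points to the pullback square in F2. Its two rational corners are simply connected, and $G$ has no higher cohomology with coefficients in rational vector spaces. By F5, their homotopy fixed points are nonempty and connected. The corner $\prod_p(\mathcal X_p^\wedge)^{hG}$ is nonempty by the previous paragraph. A homotopy pullback of two nonempty spaces over a connected space is nonempty, so $\mathcal X^{hG}\ne\emptyset$. ∎

### B.4 Proofs of Theorem 4.3 and Corollary 4.4

If $A$ is positive semidefinite and $\lambda_1=\lambda_k$, then

$$\|A\|^2\le\lambda_1\operatorname{tr}A\le(\operatorname{tr}A)^2/k. \tag{1}$$

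Since $\kappa(z,z)\le1$, the matrix $M$ is positive semidefinite with trace at most one. Apply Lemma 4.1 with $\Phi(M)=M/\max\{1,\|M\|\}$, which equals $M$ on such matrices. Theorem 4.2(a) and (1) give Theorem 4.3.

For the corollary, let $\kappa(z,z')$ be one if $z$ and $z'$ lie in the same cell, and zero otherwise. Let $q_{ab}$ be the cell probabilities under $Q$, with marginals $q_a$ and $q_b'$. Then

$$\mathrm{HSIC}=\sum_{a,b}(q_{ab}-q_aq'_b)^2 .$$

By Cauchy–Schwarz, $(q_{ab})$ is within $\frac m2\sqrt{\mathrm{HSIC}}$ of the product of its marginals in total variation. For two independent draws, the bound is $m\sqrt{\mathrm{HSIC}}$.

Round each latent point to a representative of its cell. The rounded distances lie in $[0,1]$, so their covariance is at most $m\sqrt{\mathrm{HSIC}}$ in absolute value. Rounding changes each distance by at most $2\delta$. All the distances have standard deviation at most $1/2$, so rounding changes the covariance by at most $2\delta$. Take expectations and use Jensen's inequality. ∎

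### B.5 Proof of Theorem 4.5

**Upper bound.** For $\eta>0$, put

$$T_\eta=\frac{M}{\max\{\|M\|,\eta\}},\qquad\phi_\eta(U)=\|\mathbb E_UT_\eta\|^2=\mathbb E_U\langle T_\eta,T'_\eta\rangle .$$

Since $M$ has rank at most $n$, we have $\operatorname{tr}T_\eta\le\sqrt n$. By Lemma 4.1, Theorem 4.2(a) and (1), the compact set $\{\phi_\eta\le n/k\}$ is nonempty.

Because $\langle M,M'\rangle\ge0$, the value $\phi_\eta(U)$ increases to $\mathbb E_U\mathrm{CKA}$ as $\eta\downarrow0$. The sets are therefore nested. Any frame in their intersection satisfies the bound.

For the lower bound we need to estimate the frame.

**Lemma B.3.** *For every $\gamma>0$ there are $N$ and an estimator $\hat U\in\mathcal U_D$ such that, for every $U$, we have $\min_g\|\hat U-Ug^\top\|\le\gamma$ with probability at least $1-\gamma$.*

*Proof.* By Gaussian deconvolution, $P_U$ determines the law of $\tau u_I$, and hence the set of columns of $U$. By compactness, there is $a>0$ such that frames at distance at least $\gamma$ modulo permutations have distribution functions at uniform distance at least $a$.

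Take finitely many frames whose distribution functions form an $a/4$-net. Return the one closest to the empirical distribution function. This succeeds whenever the empirical distribution function is within $a/8$ of the true one. That event has probability tending to one, uniformly in $U$. ∎

**Lower bound.** Let $B$ be as in Theorem 4.2(b), and let $\Xi$ be a $K\times n$ standard Gaussian matrix. The learner returns

$$e(x)=\Xi^\top B(\hat U)^{1/2}\,\hat U^\top x .$$

Its cluster means are the rows of $(\mathbb E\tau)\,U^\top\hat UB(\hat U)^{1/2}\Xi$.

Suppose first that $\hat U=Ug^\top$ for some $g$. By equivariance, $M$ is then proportional to $S=\frac1n\sum_{j\le n}\xi_j\xi_j^\top$, where the $\xi_j$ are independent $N(0,B)$ vectors and $B=B(U)$.

Put $s=\|B\|^2\ge1/(8k)$, $a=\langle S,B\rangle\ge0$ and $b=\|S\|$. Gaussian moment formulas give

$$\mathbb Ea=s,\qquad\mathbb Ea^2=s^2+\frac{2\operatorname{tr}B^4}n\le3s^2,\qquad\mathbb Eb^2=s+\frac{1+s}n\le2s+\frac1n .$$

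Two applications of Cauchy–Schwarz give $\mathbb E[a/b]\ge(\mathbb Ea)^2/\sqrt{\mathbb Ea^2\,\mathbb Eb^2}$. Hence

$$\Big\|\mathbb E\frac S{\|S\|}\Big\|^2\ge\frac{(\mathbb E[a/b])^2}{s}\ge\frac1{6+3/(ns)}\ge\frac1{6+24k/n}\ge\frac1{30}\min\Big\{1,\frac nk\Big\}.$$

Finally, consider $\mathbb E_\Xi[M/\|M\|]$ as a function of $(U,\hat U)$. On the compact set of pairs $(U,Ug^\top)$ it equals $\mathbb E[S/\|S\|]$, whatever $g$ is. It is continuous at each of these pairs by dominated convergence, since $S\neq0$ almost surely. By Lemma B.3, $\mathbb E_U[M/\|M\|]$ therefore tends to $\mathbb E[S/\|S\|]$ uniformly in $U$ as $\gamma\to0$. Its squared norm is $\mathbb E_U\mathrm{CKA}$. ∎

### B.6 Proof of Theorem 4.6

Place the labels at the leaves of a complete binary tree of depth $k$. The automorphism group $P$ of the tree is a 2-group. Let $\mathsf P$ be the orthogonal projection of $\mathrm{Sym}(W)$ onto the $P$-invariant operators.

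The entries of an invariant matrix depend only on the tree distance. Hence the invariant operators are spanned by the Haar projections $\Pi_1,\dots,\Pi_k$, where $\Pi_l$ has rank $2^{l-1}$. Thus

$$\|\mathsf PM\|^2=\sum_l2^{1-l}t_l^2,\qquad t_l=\operatorname{tr}(\Pi_lM)\ge0 .$$

Suppose the layout is $\beta$-spread. Let $\mu$ be the mean of $y_i-\bar y$ over the leaves below a node of depth $l$. Jensen's inequality gives $2^{-l}e^{\langle t,\mu\rangle}\le e^{|t|^2/2}$. Choosing $t=\mu$ yields $|\mu|^2\le cl$, where $c=2\ln2$.

The sum $t_1+\dots+t_l$ is the average of $|\mu|^2$ over the nodes of depth $l$, so it is at most $cl$. The weights $l2^{1-l}$ are nonincreasing, and summation by parts gives

$$\|\mathsf PM\|^2\le c\sum_ll2^{1-l}t_l\le c^2\sum_ll2^{1-l}\le4c^2<8 .$$

Also $\|M\|^2\ge(\operatorname{tr}M)^2/n\ge\beta^2n$. So $\|\mathsf PT_\eta\|^2\le8/(\beta^2n)$ for spread layouts, and $\|\mathsf PT_\eta\|^2\le1$ always.

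By F8 and Lemma 4.1, once $D$ exceeds a bound depending only on $K$, there is a frame at which $\mathbb E_UT_\eta$ is $P$-invariant. At that frame,

$$\phi_\eta(U)=\|\mathbb E_U\mathsf PT_\eta\|^2\le\mathbb E_U\|\mathsf PT_\eta\|^2\le\frac8{\beta^2n}+\delta .$$

Let $\eta\downarrow0$ as in B.5. ∎

### B.7 Proof of Proposition 5.1

The projection onto the top $n$ eigenvectors is continuous at positive semidefinite operators of rank $n$. By Lemma 4.1, $A(U)=\mathbb E_U\Pi$ is continuous and equivariant. Its eigenvalues lie in $[0,1]$ and sum to $n$.

Suppose $\lambda_n>\lambda_{n+1}$ everywhere. With $V$ and $\Gamma$ as in B.2, the vector bundle $\mathcal U_D\times_VW$ then splits into $\Gamma$-invariant subbundles $L$ and $L'$, of ranks $n$ and $K-1-n$.

Since $\mathcal U_D$ is $(K-1)$-connected, $H^*(\mathcal U_D/V;\mathbb F_2)$ agrees with the polynomial algebra on $V^*$ in degrees up to $K-1$. The representation $W$ is the sum of all nontrivial characters of $V$. The Stiefel–Whitney classes therefore satisfy

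$$w_n(L)\,w_{K-1-n}(L')=\prod_{\chi\in V^*\setminus\{0\}}\chi .$$

By unique factorization, $w_n(L)$ is the product of a $\Gamma$-invariant set of $n$ nonzero linear forms. This is impossible, because $\Gamma$ permutes all $K-1$ such forms transitively.

So at some frame $\lambda_n=\lambda_{n+1}=a$. Put $s=\sum_{i\le n}(1-\lambda_i)=\sum_{i>n}\lambda_i$. Then $s\ge\max\{a,1-a\}\ge\frac12$, and

$$n-\|A\|^2=\sum_i\lambda_i(1-\lambda_i)\ge as+(1-a)s\ge\tfrac12 .\qquad∎$$

### B.8 Proof of Proposition 5.2

Divide the unit disc into $K$ congruent sectors. Inside each sector choose a small closed disc, so that the small discs are rotated copies of one another. Let $b_i$ be the corresponding copies of a smooth radial bump. The bump equals $R$ near the center of its disc, decreases outward, and vanishes outside the disc. Write $b=(b_1,\dots,b_K)$.

Take $\hat U$ from Lemma B.3. Let $J$ be a $D\times2$ matrix with orthonormal columns orthogonal to those of $\hat U$. For $\eta>0$ define

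$$f(z)=\hat Ub(z)+\eta Jz .$$

This is a smooth embedding, because $J^\top f(z)=\eta z$.

Given $x$, let $i$ maximize $\hat u_i^\top x$, and let $t$ be that maximum clipped to $[0,R]$. Then $\pi_{\hat U}x=t\hat u_i$. Let $e(x)$ be the innermost point with $b_i=t$ on a fixed radius of the $i$th small disc.

For any latent curve $\gamma$, the curve $\hat Ub(\gamma)$ stays in the estimated star and is no longer than $f\circ\gamma$. Hence $d_f(e(x),e(x'))\ge d_{\hat U}(\pi_{\hat U}x,\pi_{\hat U}x')$.

Conversely, join the two codes by moving radially inside their own small discs and otherwise avoiding the interiors of all small discs. This can be done with Euclidean length at most an absolute constant $c_0$. The image of this curve under $\hat Ub$ is the shortest path in the star. The two distances therefore differ by at most $c_0\eta$.

The law of $(U^\top X,|X|)$ does not depend on $U$, and the entries of $U^\top X$ are almost surely distinct. So as $\hat U$ approaches $U$ modulo permutations, $d_{\hat U}(\pi_{\hat U}X,\pi_{\hat U}X')$ converges in probability to $d_U(\pi_UX,\pi_UX')$, uniformly in $U$. Choosing $\eta$ and the accuracy in Lemma B.3 small enough finishes the proof. ∎

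**Data from embedded decoders.** Let $Z$ have any positive density on the disc that is invariant under rotation by $2\pi/K$, and let $I$ be its sector. Then $Ub(Z)+\epsilon$ satisfies A1.

Given a learner, take the frame $U$ from Theorem 4.3, and choose $J$ orthogonal to it as above. Replacing $Ub$ by the smooth embedding $z\mapsto Ub(z)+\eta Jz$ changes the law of each cluster by at most $\eta$ in total variation. This changes the expected HSIC by $O(N\eta)$, which is arbitrarily small for small $\eta$.
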